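# Likelihood Geometry of ARMA Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the maximum likelihood degree of the Gaussian ARMA$(p,q)$ model for all orders $p,q$ and every sample size $n>\max(2p,p+2q)$. It is given by an explicit residue formula, and for each parity of $n$ it is a polynomial in $n$ of degree at most $q$. For ARMA$(1,1)$ it equals $10n-28$. We also count the critical points at which autoregressive and moving average factors cancel. For ARMA$(p,1)$ we count the non-invertible critical points and obtain the parametric degree. The case $p=0$ is the value $8(n-1)$ found by Améndola and Riffo.

## 1 Introduction

Autoregressive moving average processes are the standard parametric models for stationary time series [BD09]. The algebraic study of their likelihood began with the work of Améndola and Pham [AP22] on moving averages. Améndola and Riffo [AR26] continued it and added pure autoregressions. We treat the mixed model.

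**Definition 1.1.** Let $\phi(z)=1+\phi_1z+\dots+\phi_pz^p$ and $\theta(z)=\theta_0+\dots+\theta_qz^q$ be real polynomials, where $\phi$ has no zero in the closed unit disc. An *ARMA$(p,q)$ process* is the stationary solution of
$$Y_t+\sum_{i=1}^p\phi_iY_{t-i}=\sum_{j=0}^q\theta_jZ_{t-j},$$
where the $Z_t$ are independent standard normal variables.

The autocovariances $\gamma_j$ are the Fourier coefficients of $\theta(z)\theta(1/z)/(\phi(z)\phi(1/z))$. They are rational in the parameters, and regular where $\phi(z)$ and $\phi(1/z)$ have no common zero. With $\Sigma=(\gamma_{|i-j|})$, an observed series $y$ of length $n$ has log-likelihood
$$\ell=-\log\det\Sigma-y^\top\Sigma^{-1}y .$$

Let $M_{p,q}$ be the Zariski closure of these covariance matrices among the nonsingular matrices. The *(implicit) ML degree* $\mu_{p,q}(n)$ is the number of complex critical points of $\ell$ on the smooth locus of $M_{p,q}$, for generic $y$. The *parametric ML degree* counts critical points in the coordinates $(\phi,\theta)$, on the domain of regularity just described.

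For MA$(1)$, [AR26, Theorem 2.1 and Corollary 2.6] show that the parametric and implicit degrees are $8(n-1)$ and $2n-3$. The proof diagonalizes the whole model, as in [AT86]. That paper also treats AR$(1)$ and the non-invertible critical points of MA$(2)$, and tabulates other pure models numerically. Generic linear covariance models are studied in [CMR20, STZ20, Man21]. Stationary points of the least squares criterion for ARMA models are computed in [VD19, HKP22], and those of $\mathcal H_2$ model reduction are counted in [LKD26]. We know of no earlier count for the exact likelihood of a mixed model.

We compute $\mu_{p,q}(n)$ for all $p,q$ and $n>\max(2p,p+2q)$. Smaller samples are not covered. Following [CHKS06, Huh13, DGS22], we use an Euler characteristic. The data matrix $yy^\top$ has rank one, so the genericity arguments of those papers must be replaced by an analysis of the boundary of the model.

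Section 2 states the formula (Theorem 2.1), compactifies the model and classifies the solutions with cancellation. Section 3 studies the likelihood near the boundary, and Section 4 completes the proof. Section 5 evaluates the formula for ARMA$(p,1)$ and finds the parametric degree of that model (Theorem 5.2).

## 2 Model ARMA$(p,q)$

Throughout, $n>\max(2p,p+2q)$ and $N=n+q-p$. Thus $N>p+q$ and $N>3q$.

Let $V_d$ be the space of polynomials of degree at most $d$, regarded as binary forms. Put $b^*(z)=z^db(1/z)$ for $b\in V_d$. The eigenspaces $V_d^\pm$ of this involution have dimensions
$$\delta_d^+=\lfloor d/2\rfloor+1,\qquad \delta_d^-=\lceil d/2\rceil .$$
We use these formulas for negative $d$ as well.

### 2.1 Maximum Likelihood Degrees

Table 1 shows the first cases, which are derived in Section 5.

| Model | MA(1) | ARMA(1,1) | ARMA(2,1) | ARMA(3,1) |
|---|---|---|---|---|
| Parametric ML degree | $8n-8$ | $44n-104$ | $136n-484$ | $356n-1664$ |
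| Implicit ML degree | $2n-3$ | $10n-28$ | $31n-123$ | $82n-416$ |

*Table 1: ML degrees of ARMA$(p,1)$ for $n>\max(2p,p+2)$.*

For the general formula, put $\kappa(x)=x/(1+x)$ and
$$\alpha_i=\kappa(\eta+x_i),\qquad \tau=\alpha_1\alpha_2,\qquad \tau_0=\kappa(x_1)\kappa(x_2),\qquad \tilde\eta=\eta-\frac{\tau}{1-\tau},$$
$$\Omega=\frac{\tau}{\kappa(\eta)}+\frac{\tau_0}{\kappa(-\eta)},\qquad \Lambda=[t^N]\,\frac{(1-\tau t)(1-\tau\tau_0t)}{1-\Omega t+\tau\tau_0t^2}.$$
Define $\vartheta_j$ by the following identity of power series in $t$:
$$\sum_{j\ge1}\vartheta_j(x)t^{j-1}=t-1-[s^0]\,\frac{(1+s)(1-t)^4}{(1-st)^2(1-t/s)^2}\Big(1+x+\frac{st}{1-st}+\frac{t}{s-t}-\frac{2t^2}{1-t^2}\Big)^{-1}.$$
For example, $\vartheta_1(x)=-1-1/(1+x)$ and $\vartheta_2=\vartheta_1^2$. Set
$$W_k=1+\sum_{j=1}^q\sum_{\pm}\operatorname*{Res}_{\xi=0}\frac{\vartheta_j(\xi+\tilde\eta)}{\kappa(\xi-x_1)^{\delta^\pm_{k-j}}\,\kappa(\xi-x_2)^{\delta^\mp_{-k-j}}}.$$
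Let $\iota=1$ if $n-k$ is even and $\iota=2$ otherwise, and define
$$\begin{aligned}\nu_{p,q}(n)=(-1)^{p+q}\sum_{k=-q}^{q}\operatorname*{Res}_{\eta=0}\ \operatorname*{Res}_{x_1=x_2=0}\ &\Big(\frac{x_2-x_1-1}{x_2-x_1+1}\Big)^k\frac1{\kappa(x_1)^{q+1-k}\kappa(x_2)^{q+1+k}}\\ &\times\frac{(1-\alpha_1)(1-\alpha_\iota)\,\Lambda}{(1-\tau)\,\alpha_1^{\delta^+_{n-k}}\alpha_2^{\delta^-_{n+k}}}\cdot\frac{W_k}{1+x_1+x_2+2\tilde\eta}.\end{aligned}\tag{1}$$
In all residues we first expand in powers of $x_1,x_2$.

**Theorem 2.1.** *Let $p+q\ge1$ and $n>\max(2p,p+2q)$. Then, with $\mu_{0,0}=1$,*
$$\mu_{p,q}(n)=\nu_{p,q}(n)-\sum_{j=1}^{\min(p,q)}\binom{n-p-q-2+2j}{j}\,\mu_{p-j,q-j}(n).$$
*For each parity of $n$, the ML degree $\mu_{p,q}(n)$ is a polynomial in $n$ of degree at most $q$.*

### 2.2 A Compactification

Let $\mathrm{Toep}_n$ be the space of symmetric Toeplitz matrices of size $n$, and let $U_n\subset\mathbb P(\mathrm{Toep}_n)$ be the set of nonsingular ones. Define $\mathcal N=\mathcal N_{p,q}\subset\mathbb P(V_p)\times U_n$ by the Yule–Walker equations
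$$\sum_{i=0}^p\phi_i\gamma_{|l-i|}=0,\qquad q<l<n. \tag{2}$$
Put $\Phi=z^N\phi^*\in V_{n+q}$, so that $\Phi^*=\phi$. For $0\le j\le q$ and $0\ne A\in V_{q-j}$,
$$\Phi^*A\ \text{ and }\ \Phi A^*\ \text{ are linearly independent,} \tag{3}$$
because the first has degree at most $p+q<N$ and the second is divisible by $z^N$.

We use the following facts from [HR84]. Given $\Sigma\in U_n$, let $L(z^i)=\gamma_{|i|}$. There are coprime $r_\pm\in V_n^\pm$ such that, for $0\le d<n$,
$$\{b\in V_{n+d}:\ L(z^{-l}b)=0\text{ for }d<l<n\}=r_+V_d\oplus r_-V_d .$$
This identifies $U_n$ with the coprime pairs in $\mathbb P(V_n^+)\times\mathbb P(V_n^-)$. Up to a scalar and reversal of the columns, $\Sigma^{-1}$ is the Bezoutian of $r_+$ and $r_-$. In particular, (2) says that $\Phi=r_+A_--r_-A_+$ with $A_\pm\in V_q$.

The involution $\sigma(z)=1/z$ acts on $\mathcal O_{\mathbb P^1}(d)$ by reversal. We write $\mathcal O(d)_\pm$ when this action is multiplied by $\pm1$. Let $\sigma$ act on $\mathcal F=\mathcal O(q)^2$ by $(b,b')\mapsto(b'^*,b^*)$, and let $a,a'$ be the two projections.

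Let $\mathcal S$ parametrize the invariant subsheaves $\mathcal E\subset\mathcal F$ of rank $2$ and degree $0$ for which $f=a'\wedge a$ lies in $V_{2q}^+$. This is a union of components of the $\sigma$-fixed locus of a smooth Quot scheme. It is smooth and projective of dimension $2q$. Every $\mathcal E\in\mathcal S$ splits as $\mathcal O(k)_\varepsilon\oplus\mathcal O(-k)_{-\varepsilon}$ with $0\le k\le q$. We call $k$ the *index*.

For $n'\ge q$, the spaces $\operatorname{Hom}(\mathcal E,\mathcal O(n'))^\sigma$ form a vector bundle $\mathcal V_{n'}$ of rank $n'+1$ on $\mathcal S$. Let $P_{n'}$ be its bundle of lines, and $P=P_n$. At a point $(\mathcal E,[u])\in P$ put $\Phi=u\wedge a$. Then $\Phi^*=a'\wedge u$ and
$$fu=\Phi^*a+\Phi a' ,\tag{4}$$
so $\Phi\ne0$. Define
$$\bar X=\{z^N\text{ divides }\Phi\}\subset P,\qquad X=\{x\in\bar X:\ u\text{ has no zeros}\}.$$

**Lemma 2.2.** *Let $x\in P_{n'}$, and let $\mathbb D$ be an invariant union of small discs around the zeros of $f\Phi\Phi^*$.*

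1. *Every small equivariant holomorphic deformation of $(u,a,a')$ over $\mathbb D$ is induced by a deformation of $x$, up to automorphisms of $\mathcal E|_{\mathbb D}$ and multiplication of $u,a,a'$ by units.*
2. *An invariant holomorphic vector field on $\mathbb D$ that vanishes at $0$ and $\infty$ defines a flow near $x$. This flow preserves $\operatorname{ord}_0\Phi$ and the number of zeros of $u$.*

*Proof.* Put $\lambda_1=\Phi^*a$ and $\lambda_2=\Phi a'$. These embed $\mathcal L=\mathcal E(-n'-2q)$ in $\mathcal O^2$ as an invariant subsheaf with determinant divisor $\operatorname{div}(f\Phi\Phi^*)$. By (4), the maps $\lambda_1,\lambda_2,\lambda_1+\lambda_2$ are divisible by $\Phi^*,\Phi,f$ respectively.

Conversely, any triple $(\operatorname{div}\Phi,\operatorname{div}f,\mathcal L)$ with these properties gives a point of $P_{n'}$, by
$$a=\lambda_1/\Phi^*,\qquad a'=\lambda_2/\Phi,\qquad u=(\lambda_1+\lambda_2)/f .$$
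The two constructions are inverse to each other, also in families. The conditions on a triple are local on $\mathbb P^1$, and $\mathcal L=\mathcal O^2$ outside $\mathbb D$.

For (1), form the triple of the deformed maps on $\mathbb D$ and extend it trivially. For (2), transport the triple along the vector field. ∎

**Lemma 2.3.** *The scheme $\mathcal N$ is the open subset of $X$ where the index is $0$. Both are smooth and irreducible of dimension $p+q$. The image of $\mathcal N$ in $U_n$ is $\mathbb P(M_{p,q})$, and $f$ is proportional to $\theta\theta^*$ at the point with parameters $(\phi,\theta)$.*

*Proof.* Given a point of $\mathcal N$, let $e_\pm=(A_\pm,\pm A_\pm^*)$ and $f=A_+A_-^*+A_-A_+^*$. Then $fr_\pm=\Phi^*A_\pm\pm\Phi A_\pm^*$, so $f\neq0$ by (3). Let $\mathcal E$ be spanned by $e_\pm$, and set $u(e_\pm)=r_\pm$. This construction is reversible when $k=0$ and $u$ has no zeros.

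On $X$ the map $u$ has no zeros. By Lemma 2.2(1), we can therefore deform $\Phi=u\wedge a$ arbitrarily on $\mathbb D$, up to a unit. So the $N$ equations of $X$ are independent, and $X$ is smooth of dimension $n+2q-N=p+q$.

For the same reason, the open set $X^\circ$ where $\Phi$ and $\Phi^*$ are coprime is dense. On it, (4) shows that $\mathcal E$ is the kernel of $\Phi^*a+\Phi a'$ modulo $f$. Hence $(\phi,f)$ identifies $X^\circ$ with an open subset of $\mathbb P^p\times\mathbb P^q$.

Finally, take real causal parameters and $f=\theta\theta^*$. The spectral density is $z^nf/(\Phi\Phi^*)$. Its product with $u(e_\pm)$ is $z^nA_\pm/\Phi\pm z^nA_\pm^*/\Phi^*$, which has no Fourier coefficients in degrees $1,\dots,n-1$. So $u(e_\pm)$ are the polynomials $r_\pm$ of the covariance matrix. Such points are Zariski dense in $\mathcal N$, and $\mathcal N\to U_n$ is proper. ∎

### 2.3 Solutions with Cancellation

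Critical points of lower order models reappear on $\mathcal N$ with a cancelling factor. The same phenomenon is noted for model reduction in [LKD26]. Put $m=n-p-q-2\ge0$.

**Proposition 2.4.** *For generic $y$, the critical points of $\ell$ on the cone over $\mathcal N$ (where $\gamma$ is not projectivized) are nondegenerate. Their number is*
$$\sum_{j=0}^{\min(p,q)}\binom{m+2j}{j}\mu_{p-j,q-j}(n).$$

*Proof.* Define a functional on $V_{n+p-q-2}$ by $L_\gamma(z^i)=\gamma_{|q+1-p+i|}$. Equations (2) say that $L_\gamma(\phi^*V_{n-q-2})=0$, that is, $\phi^*$ is apolar to $L_\gamma$.

Let $\psi\in V_{p-j}$ be an apolar form of least degree. If $L_\gamma\ne0$, its apolar ideal has two generators whose degrees add up to $n+p-q$ [IK99]. If $L_\gamma=0$, then $\psi=1$. In both cases all apolar forms of degree $p$ or $n-q-2$ are multiples of $\psi$. Write $\phi^*=\psi g$ with $g\in V_j$.

We have $j\le q$, since otherwise $\psi^*$ gives a kernel vector of $\Sigma$. Thus $(\psi^*,\gamma)\in\mathcal N_{p-j,q-j}$. The locus with a given $j$ has dimension at most $p+q-j$. So the locus $j=0$ is dense, and it maps isomorphically to an open subset of $\mathbb P(M_{p,q})$.

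By Lemma 2.3, a critical point has a unique Lagrange multiplier $b\in V_{n-q-2}$. It satisfies
$$L_\gamma(bV_p)=0,\qquad d\ell(\dot\gamma)=L_{\dot\gamma}(\phi^*b)\quad\text{for all }\dot\gamma.$$
The first condition says $b=\psi b'$. The second then says that $(\psi^*,\gamma)$ is critical on $\mathcal N_{p-j,q-j}$ with multiplier $\psi B$, where $B=gb'\in V_{m+2j}$.

*The case $j=0$.* The covector $d\ell$ consists of the diagonal sums of $vv^\top-\Sigma^{-1}$, where $v=\Sigma^{-1}y$. Those of $vv^\top$ are the coefficients of $vv^*$. The map $v\mapsto vv^*$ from $V_{n-1}$ to $V_{2n-2}^+$ is finite, and it is étale over forms with simple roots.

Hence the scheme of pairs (critical point, $y$) is finite over the irreducible $n$-dimensional variety of triples $(\phi,\gamma,B)$. For generic $y$, these triples avoid any prescribed proper subvariety. In particular there are $\mu_{p,q}(n)$ of them, and each $B$ has simple roots.

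Nondegeneracy follows from generic smoothness once $vv^*$ has simple roots for a general triple. To check this, specialize to $\phi=1$, a positive definite $\Sigma$, and $d\ell$ proportional to $d\gamma_{n-1}$. Then $z^{1-n}vv^*$ runs through the pencil
$$\sum_{i,l}(\Sigma^{-1})_{il}z^{i-l}+c\,(z^{n-1}+z^{1-n}).$$
The first sum is positive on the unit circle. So the pencil has no base point, and its general member has simple roots.

*The case $j>0$.* Each of the $\mu_{p-j,q-j}(n)$ lower order critical points gives $\binom{m+2j}{j}$ choices of a divisor $g$ of $B$.

Consider a first-order deformation of such a solution with $y$ fixed. Differentiating the two apolarity conditions shows that $L_{\dot\gamma}$ kills $\psi^2gV_{m+j}$ and $\psi^2b'V_j$. Since $g$ and $b'$ are coprime, it kills $\psi^2V_{m+2j}$. Thus $\dot\gamma$ is tangent to $M_{p-j,q-j}$, and the factorizations $\phi^*=\psi g$ and $b=\psi b'$ persist to first order.

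We obtain a deformation of the lower order critical point, which must be trivial. Then $gb'$ is constant, and so is its factorization into coprime forms. ∎

## 3 The Likelihood Near the Boundary

On the locus of index $0$ in $P$ define
$$K(z,z')=\frac{r_+(z)r_-(z')-r_-(z)r_+(z')}{(z'-z)\ e_+\wedge e_-},\qquad r_\pm=u(e_\pm),$$
where $e_\pm$ are the eigensections of $\mathcal E$. Regard $y$ as a functional on $V_{n-1}$, let $y^*(b)=y(b^*)$, and put
$$Q=(y\otimes y^*)K,\qquad F=Q^n/\det K,\qquad \mathcal N_y=\mathcal N\cap\{Q\ne0\}.$$
On $\mathcal N$ we have $F=\pm\det\Sigma\cdot(y^\top\Sigma^{-1}y)^n$. Solving for the scale of $\Sigma$ identifies the critical points of Proposition 2.4 with those of $F:\mathcal N_y\to\mathbb C^*$, and preserves nondegeneracy.

### 3.1 A Normal Form

In this subsection we also use the coordinate $\zeta=(1-z)/(1+z)$, in which $\sigma$ is $\zeta\mapsto-\zeta$. Identify $T\in\mathrm{Toep}_k$ with an invariant functional $h$ on $V_{2k-2}$ by $T(b,b')=h(bb'^*)$. Put
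$$\hat h=\sum_{i=0}^{2k-2}h(\zeta^i)\zeta^{-i-1}.$$
Let $\mathcal E_T$ be the bundle of pairs $(b_1,b_2)$ with $b_1=O(\zeta^k)$ and $b_2-\hat hb_1=O(\zeta^{-k})$ at $\zeta=\infty$. These extensions form the semi-universal equivariant deformation of $\mathcal O(k)_\varepsilon\oplus\mathcal O(-k)_{-\varepsilon}$. For $j\ge1$,
$$H^0(\mathcal E_T(-j))=\{b\in V_{k-j}:\ h(bV_{k+j-2})=0\}. \tag{5}$$
In particular, the index of $\mathcal E_T$ is the corank of $T$.

**Proposition 3.1.** *Let $x\in\bar X$ have index $k$, and let $e$ be a nonzero eigensection of $\mathcal E(-k)$.*

1. *Near $x$ we have $P\cong P_0\times\mathrm{Toep}_k$ and $X\cong X_0\times\mathrm{Toep}_k$, and $\mathcal E$ is the pull-back of $\mathcal E_T$.*
2. *Up to units,*
$$Q=c+w^\top T^{-1}w,\qquad \det K=\beta/\det T .$$
*Here $w\in V_{k-1}^\vee$ is linear in $y$, $c$ is quadratic in $y$, and both are holomorphic near $x$. At $x$ we have $w(b)=y(b\,u(e))$. The function $\beta$ is holomorphic on $P_0$ and vanishes exactly where $u$ has a zero.*
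3. *At $x$, the map $y\mapsto w$ is surjective. For $y$ outside a proper subvariety independent of $x$, the map $y\mapsto(w,c)$ is submersive wherever $w=0$.*

The use of quadratic differentials in (1) is modelled on Thurston's rigidity argument [DH93].

*Proof.* (1) Let $k\ge1$. We claim that the flows of Lemma 2.2 span $H^1(\operatorname{End}\mathcal E)^\sigma=\mathrm{Toep}_k$.

Let $\Gamma$ be a matrix whose columns frame $\mathcal L\subset\mathcal O^2$ on $\mathbb D$. The flow of a vector field $v$ changes it to first order by $v\Gamma'$. So its Kodaira–Spencer class is given by the principal parts of $v\,\Gamma^{-1}\Gamma'$.

An element of the Serre dual space has the form $\rho\,e\otimes(e\wedge\cdot)\,dz$ with $\rho\in V_{2k-2}$. Write $e=(A,\pm A^*)$. Up to a sign independent of $v$, the pairing is $\sum\operatorname{Res}(v\omega)$, where
$$\omega=\rho\,\frac{\operatorname{Wr}(\Phi^*A,\ \Phi A^*)}{f\,\Phi\,\Phi^*}\,dz^2 .$$
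Indeed, $e\wedge\Gamma^{-1}\Gamma'e$ differs from $(\Gamma e)\wedge(\Gamma e)'/\det\Gamma$ by a regular function.

Suppose an invariant dual element annihilates all the flows. By averaging, the residue sum vanishes for every $v$ that vanishes at $z=0,\infty$. Then $\omega$ is a quadratic differential on $\mathbb P^1$ with at most two simple poles, so $\omega=0$. The Wronskian is nonzero by (3). Hence $\rho=0$, which proves the claim.

Let $P_0$ be the fibre over $0$ of the classifying map to $\mathrm{Toep}_k$. Moving $P_0$ along $k$ independent flows gives the product decomposition. The locus in $P$ where $u$ has a zero is a product as well.

(2) Let $H=(h(\zeta^{i+l}))_{0\le i,l<k}$. Let $\Pi$ be the $2\times k$ matrix with columns $(\zeta^i,[\hat h\zeta^i]_+)$, where $[\cdot]_+$ is the polynomial part. For nonsingular $T$ we have the Christoffel–Darboux identity
$$\frac{e_+(\zeta)e_-(\zeta')^\top-e_-(\zeta)e_+(\zeta')^\top}{(\zeta'-\zeta)\ e_+\wedge e_-}=\frac1{\zeta'-\zeta}\begin{pmatrix}0&1\\-1&0\end{pmatrix}+\Pi(\zeta)H^{-1}\Pi(\zeta')^\top .$$
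To verify it, fix $\zeta'$. The columns of both sides are meromorphic sections of $\mathcal E_T(-1)$, regular at infinity, with the same pole at $\zeta'$. They agree because $H^0(\mathcal E_T(-1))=0$.

Write $u(b_1,b_2)=u_1b_1+u_2b_2$, and extend $y$ by zero on $\zeta^i$ for $i\ge n$. Apply $u$ in both variables and then $y\otimes y^*$. This gives the formula for $Q$, with $w=y\circ u\Pi$ and with $c$ given, up to sign, by the Bezoutian of $u_1,u_2$.

At $T=0$ we have $u_1=u(e)\in V_{n-k}$ and $u_2\in V_{n+k}$. By (3) and (4), $u_1\ne0$ at $x$. So $y\mapsto w$ is surjective, and its kernel is the annihilator of $u_1V_{k-1}$.

On this kernel the Bezout form is the residue pairing on the divisor of $u_1$, composed with multiplication by $u_2$. This follows by division with remainder when $u_1$ has full degree, and by continuity otherwise. Therefore
$$\text{the radical of $c$ on }\{w=0\}\text{ is the annihilator of the multiples of }g=\gcd(u_1,u_2).\tag{6}$$

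By the Schur complement formula, $\det K\cdot\det T$ is holomorphic. By (6), it is nonzero at those points of $P_0$ where $u$ has no zeros, and such points are dense in $P_0$. Every component of $\{\det T=0\}$ contains $P_0$, so none of them lies in the divisor of $\det K\cdot\det T$. Off these components, $\det K$ is a unit times the resultant of $r_+,r_-$. So the divisor is supported on the locus where $u$ has a zero, and is pulled back from $P_0$.

(3) By (6), submersivity fails only if $y$ kills the multiples of $g$. The divisor of $g$ is invariant, and $g$ divides $\Phi^*=\phi$. Hence $g=z^ig_1$ with $g_1(0)\ne0$ and $i+\deg g_1\le p$. The annihilator has dimension $2i+\deg g_1$, and $g_1$ depends on at most $\frac12\deg g_1$ parameters. So the exceptional $y$ form a set of dimension at most $2p<n$. ∎

Let $y$ be non-exceptional and $x\in\bar X\setminus\mathcal N_y$. If $k=0$ and $Q(x)\ne0$, then $F$ tends to $\infty$ at $x$. Otherwise there is a submersion
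$$\pi:P\times\mathbb C^n\to P_0\times E$$
near $(x,y)$ such that $Q$ is a unit times the pull-back of $Q_E$, where $E$ and $Q_E$ are as follows.

| Case | Coordinates on $E$ | $Q_E$ | Action of $\lambda\in\mathbb C^*$ | Weight of $Q_E^n\det T$ |
|---|---|---|---|---|
| (A) $k=0$ | $c$ | $c$ | $\lambda c$ | $n$ |
| (B) $k\ge1$, $w=0$ | $(T,w,c)$ | $c+w^\top T^{-1}w$ | $(\lambda^2T,\lambda w,c)$ | $2k$ |
| (C) $k\ge1$, $w\ne0$ | $(T,w)$ | $w^\top T^{-1}w$ | $(\lambda T,w)$ | $k-n$ |

*Table 2: Local models of the likelihood.*

In case (C) we have replaced $w$ by $w+Tb$, where $b$ solves $2w^\top b+b^\top Tb=c$. Such a $b$ exists by the implicit function theorem. In every case the action fixes $\pi(x,y)$, and the weight is nonzero.

### 3.2 Euler Characteristics

**Proposition 3.2.** *For generic $y$, the function $F$ has $(-1)^{p+q}\chi(\mathcal N_y)$ critical points on $\mathcal N_y$.*

*Proof.* For each index and each case, cover the corresponding pairs $(x,y)$ by countably many charts $\pi$. In a chart we have $F=\epsilon\,Q_E^n\det T/\beta$ with $\epsilon$ a unit. Let $d$ be the weight in Table 2.

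Choose a Whitney stratification of $P_0\times E$ adapted to the fixed locus and to
$$Z=\{\det T\ne0,\ Q_E^n\det T=\beta\}\cap(X_0\times E).$$
By Sard's theorem, for almost every $y$ all the maps $\pi(\cdot,y)$ are transversal to all strata.

For $c_0\in\mathbb C^*$, the fibre $F^{-1}(c_0)$ is locally the preimage of $Z$ under $(\epsilon/c_0)^{1/d}\cdot\pi(\cdot,y)$, where the dot denotes the action. The stratum through $\pi(x,y)$ is fixed pointwise. So this rescaled map is also transversal at $x$, for every $c_0$.

Pulling back the strata, we see that the graph of $F$ in $\bar X\times\mathbb C^*$ projects to $\mathbb C^*$ as a stratified submersion near each of its boundary points. Hence there are no vanishing cycles at the boundary.

The projection of the closed graph is proper. So the Euler characteristic of a fibre differs from the generic value by $(-1)^{p+q}$ for each critical point in it, all of which are nondegenerate. Since $\chi(\mathbb C^*)=0$, the formula holds for almost every $y$. Both sides are constant on a Zariski open set. ∎

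We write $c_*$ for the Chern class transformation on constructible functions [Mac74]. It commutes with products and proper push-forward, and $\int c_*(1_Z)=\chi(Z)$. We need two further facts.

- The complement of a simple normal crossing divisor $D$ has class $c(T(-\log D))$ [Alu99].
- Let a section of a bundle with Chern roots $g_i$ be transversal to zero on the strata of adapted Whitney stratifications, given locally. Restricting a constructible function to its zero locus multiplies the class by $\prod\kappa(g_i)$ [Sch15].

Let $\eta=c_1(\mathcal O_P(1))$, and let $x_1,x_2$ be the Chern roots of $\mathcal E^\vee|_{z=0}$. Then $Q$ is a rational section of a line bundle of class $x_1+x_2+2\eta$. Define a function on $X$ by
$$\Theta=1\ \text{ if }k=0,\qquad \Theta=-\chi\{T\in U_k:\ w^\top T^{-1}w\ne0\}\ \text{ if }k\ge1,$$
where $w(b)=y(b\,u(e))$. Extend it by zero to $P$.

**Proposition 3.3.** *For generic $y$,*
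$$\chi(\mathcal N_y)=\int_P\frac{c_*(\Theta)}{1+x_1+x_2+2\eta}.$$

*Proof.* Take a log resolution of the closure of $\{(x,y):x\in\mathcal N_y\}$, with boundary components $D_i$. Let $D_i^\circ$ be $D_i$ minus the other components. Let $\Psi$ be the push-forward of $\sum_i\operatorname{ord}_{D_i}(Q)\,1_{D_i^\circ}$.

The resolution restricts to one over a generic $y$. Since $D_i\cdot c(T(-\log D))=c_*(1_{D_i^\circ})$, we get
$$(x_1+x_2+2\eta)\,c_*(1_{\mathcal N_y})=c_*(\Psi).$$
It remains to prove $1_{\mathcal N_y}+\Psi=\Theta$.

By A'Campo's formula [AC75], $\Psi$ is the difference of the Euler characteristics of the Milnor fibres of $Q\det T$ and $\det T$, taken inside the open set (compare [GLM98]). So it is a local analytic invariant and is unchanged by units. It vanishes where $Q$ is a unit. In the charts of Table 2 it is $1_{X_0}$ times the corresponding function on $E$, which we now compute.

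In case (A) the value is $1$.

In case (B) take an equivariant resolution, and note that $Q_E$ is invariant. At a fixed point of $D_i^\circ$ with $\operatorname{ord}_{D_i}(Q_E)\ne0$, the normal weight would be zero. There would then be fixed points with $\det T\neq0$, which is impossible. Hence the value is $0$.

In case (C) blow up $T=0$. The result is a line bundle over $\mathbb P(\mathrm{Toep}_k)\times V_{k-1}^\vee$, and we resolve the base. The only $D_i^\circ$ over $T=0$ lies in the zero section, along which $Q_E$ has order $-1$. Its fibre over $w$ is $\{T\in U_k:w^\top T^{-1}w\ne0\}$. ∎

## 4 Computing the Degree

For a bundle $\mathcal G$ with Chern roots $g_i$, put $\kappa(\mathcal G;\xi)=\prod\kappa(\xi+g_i)$. Extend this multiplicatively to virtual bundles. On $\mathbb P(\mathcal G)$ with hyperplane class $\xi$, the push-forward of $c(T_{\rm rel})G(\xi)$ is $\operatorname{Res}_\xi G(\xi)/\kappa(\mathcal G;\xi)$.

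**Lemma 4.1.** *For generic $y$ we have $c_*(\Theta)=W(\eta)\,c_*(1_X)$, where*
$$W(\eta)=1+\sum_{j=1}^q\sum_\pm\operatorname*{Res}_{\xi=0}\frac{\vartheta_j(\xi+\eta)}{\kappa(R\Gamma(\mathcal E(-j))^\pm;\xi)}.$$

*Proof.* Let $Z_j\to X$ parametrize the eigenlines in $H^0(\mathcal E(-j))$. Its fibre at a point of index $k$ is $\mathbb P(V_{k-j}^+)\sqcup\mathbb P(V_{k-j}^-)$, with Euler characteristic $\max(k-j+1,0)$. Hence, fibrewise,
$$1_{\{k=0\}}=1-\chi(Z_1)+\chi(Z_2).\tag{7}$$

Let $T\in U_k$. The complement of a projective quadric has Euler characteristic $1$ if its rank is odd, and $0$ otherwise. So $\chi\{[b]:w(b)\ne0,\ T(b,b)\ne0\}$ equals $(-1)^{k-1}$ if $w^\top T^{-1}w\ne0$, and $0$ otherwise. By Fubini's theorem, for $k\ge1$,
$$\Theta=-\int_{\{w(b)\ne0\}}\mathbf m(b)\,d\chi,\qquad \mathbf m(b)=(-1)^{k-1}\chi\{T\in U_k:T(b,b)\ne0\},\tag{8}$$
where $[b]$ ranges over $\mathbb P(V_{k-1})$.

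To evaluate $\mathbf m$, apply (7) to $\mathcal E_T$ and use (5). For an eigenvector $g\in V_{k-j}$, the set $\{[T]:h(gV_{k+j-2})=0,\ h(bb^*)\ne0\}$ is empty if $g$ divides $bb^*$, and is an affine space otherwise. Thus
$$\mathbf m(b)=(-1)^{k-1}(d_{k-1}-d_{k-2}),$$
where $d_i$ is the number of invariant divisors of degree $i$ contained in $\operatorname{div}(bb^*)$.

Constructible functions on $\bigsqcup_d\mathbb P(V_d)$ form a ring under push-forward by multiplication of forms. Define three elements by their values on $\mathbb P(V_d)$:

- $\mathbf 1_s$ is the constant $s^d$;
- $\mathbf R$ is the indicator function of the eigenlines;
- $\mathbf D_s(b)=\sum_i(-1)^id_is^{i-d}$.

Then $\mathbf m=[s^0](1+s)\mathbf D_s$. All three functions are multiplicative over the orbits of $\sigma$. At a free orbit and at a fixed point, the local generating functions of $\mathbf D_s$ are
$$\frac{1-t_1t_2}{\prod_{i=1,2}(1-st_i)(1-t_i/s)}\qquad\text{and}\qquad\frac{1-t}{(1-st)(1-t/s)}.$$
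Those of $\mathbf R$ are $1/(1-t_1t_2)$ and $1/(1-t)$. So $\mathbf D_s\mathbf R=\mathbf 1_s\mathbf 1_{1/s}$, and
$$\mathbf m=\mathbf R\,\mathbf E,\qquad \mathbf E=[s^0](1+s)\,\mathbf 1_s\mathbf 1_{1/s}\mathbf R^{-2}.$$
Therefore the integral in (8) is the sum over $j$ of the push-forwards from $Z_j\times\mathbb P(V_{j-1})$ of
$$(e',b)\mapsto\mathbf E(b)\,1_{\{y(b\,u(e'))\ne0\}}.$$
By (3), $u(e')$ is never zero. So $y(b\,u(e'))$ is a general member of a base point free linear system. Removing its zero set divides the class by $1+\xi+\eta+\mathsf h$, where $\xi$ and $\mathsf h$ are the hyperplane classes of $e'$ and $b$.

The map $\mathbf f\mapsto\sum_dt^d\int_{\mathbb P(V_d)}\exp(x\mathsf h)\,c_*(\mathbf f)$ is a ring homomorphism (compare [Ohm08]). From $c(T\mathbb P^d)=(1+\mathsf h)^{d+1}$ we find
$$\mathbf 1_s\mapsto\frac{\exp\big(xst/(1-st)\big)}{(1-st)^2},\qquad \mathbf R\mapsto\frac{\exp\big(xt^2/(1-t^2)\big)}{(1-t)^2}.\tag{9}$$
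Together with (7) and the definition of $\vartheta_j$, this shows that $c_*(\Theta)$ is $c_*(1_X)$ plus the push-forwards of $\vartheta_j(\xi+\eta)\,c_*(1_{Z_j})$.

Each of the two parts of $Z_j$ is the zero scheme in $X\times\mathbb P(H^0(\mathcal F(-j))^\pm)$ of a section of the rank $q$ bundle $H^0((\mathcal F/\mathcal E)(-j))^\pm\otimes\mathcal O(1)$. By Proposition 3.1(1) and (5), it is locally the product of $X_0$ with a smooth scheme of the expected dimension $k-j$. So the section is transversal on all product strata, including those on the boundary of $X$. Pushing forward gives the formula. ∎

In the next lemma, $\alpha_1$ and $\alpha_\iota$ denote $\kappa(\cdot\,;\eta)$ of the rank one quotients of $\mathcal V_n$ given by evaluation at $z=1$ and $z=-1$. The series $\tau,\tau_0,\Omega,\Lambda,\tilde\eta$ are symmetric in $x_1,x_2$ and keep their earlier meaning.

**Lemma 4.2.** *For every power series $G$ with coefficients in $H^*(\mathcal S)$,*
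$$\int_PG(\eta)\,c_*(1_X)=\int_{\mathcal S}c(T\mathcal S)\operatorname*{Res}_{\eta=0}\frac{(1-\alpha_1)(1-\alpha_\iota)\,\Lambda\,G(\tilde\eta)}{(1-\tau)\,\kappa(\mathcal V_n;\eta)} .$$

*Proof.* *Step 1: the condition $z^N\mid\Phi$.* Work on $P_{n'}$ with $n'\ge q$. The form $\Phi$ is the determinant of
$$(u,a):\mathcal E\to\mathcal H_0=(\mathcal O(n')\otimes\mathcal O_P(1))\oplus\mathcal O(q).$$
Chains $\mathcal H_0\supset\dots\supset\mathcal H_l$ with successive quotients of length one at $z=0$ form a tower of $\mathbb P^1$-bundles over $P_{n'}$.

The condition that $\mathcal E$ maps into $z^i\mathcal H_l$ is the vanishing of a section of $\operatorname{Hom}(\mathcal E,\mathcal H_0/z^i\mathcal H_l)$. This section is transversal to zero by Lemma 2.2(1). Let $\mathbf b_{l,i}$ be the push-forward of the indicator function of its zero locus.

Every $\mathcal H_j/z\mathcal H_j$ has Chern roots $\eta$ and $0$. So each step of the tower contributes $\Omega$, and
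$$c_*(\mathbf b_{l,i})=c(TP_{n'})\,\Omega^l(\tau\tau_0)^i .$$

Suppose $(u,a)$ has elementary divisors $z^{o_1},z^{o_2}$ at $0$. Let $\Upsilon$ be the functional on $\mathbb Z[t_1,t_2]$ that adds the coefficients of the monomials dividing $t_1^{o_1}t_2^{o_2}$. Counting the chains fixed by the diagonal torus gives
$$\mathbf b_{l,i}=\Upsilon\big((t_1+t_2)^l(t_1t_2)^i\big).$$
Let $h_N$ be the complete symmetric polynomial. The monomials counted in $\Upsilon(h_N)$ form an interval, and $\Upsilon(t_1t_2h_{N-1})$ counts its adjacent pairs. So the difference is $1$ if $o_1+o_2\ge N$, and $0$ otherwise. Hence
$$c_*(1_{\{z^N\mid\Phi\}})=c(TP_{n'})\,J_N,\qquad J_N=[t^N]\frac{1-\tau\tau_0t}{1-\Omega t+\tau\tau_0t^2}.\tag{10}$$
The same holds for anti-invariant $u$, as one sees by changing the sign of $a'$.

*Step 2: zeros of $u$ at $0,\pm1$.* Let $Y_{n'}$ be the locus where $z^N\mid\Phi$ and $u$ is nonzero at these three points.

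A map vanishing at $1$, $-1$ or $0$ is the product of $1-z$, $1+z$ or $z\in V_2$ with a map of lower degree. Passing to that subbundle multiplies $1/\kappa(\mathcal V_{n'};\eta)$ by $\alpha_1$, $\alpha_\iota$ or $\tau$. In the last case it also replaces $N$ by $N-1$. Since $\Lambda=J_N-\tau J_{N-1}$, inclusion–exclusion gives
$$\int G(\eta)\,c_*(1_{Y_{n-2i}})=\int_{\mathcal S}c(T\mathcal S)\operatorname*{Res}_{\eta=0}\frac{\tau^i(1-\alpha_1)(1-\alpha_\iota)\Lambda\,G(\eta)}{\kappa(\mathcal V_n;\eta)}.\tag{11}$$

Terms in which the degree of $u$ falls to some $n'<q$ cause no difficulty. Their loci are empty, since $n'+q<N-1$. Their residues integrate to zero, since $J_N$ and $J_{N-1}$ start in degree at least $N-1\ge3q>n'+2q$.

*Step 3: the other zeros.* Let $C_i\subset\mathbb P(V_{2i}^+)$ consist of the forms that are nonzero at $0,\pm1$. By (9) and inclusion–exclusion,
$$\sum_it^i\int\exp(x\mathsf h)\,c_*(1_{C_i})=(1-t)\exp\frac{xt}{1-t}.$$
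Let $X_{n'}$ be defined like $X$, with the same $N$. Dividing $u$ by its zero divisor identifies $Y_{n'}$ with $\bigsqcup_iC_i\times X_{n'-2i}$, and $\eta$ pulls back to $\mathsf h+\eta$.

Take $G=\exp(x\eta)$ times a class from $\mathcal S$, and invert this convolution. By (11), the integrand is multiplied by $(1-\tau)^{-1}\exp(-x\tau/(1-\tau))$. Comparing coefficients of $x$ proves the lemma. ∎

**Lemma 4.3.** *Let $G$ be a power series in the Chern characters of the virtual bundles $R\Gamma(\mathcal E(l))^\pm$ and $R\Gamma(\mathcal E^\vee(l))^\pm$. Obtain $G_{k,\varepsilon}$ by replacing $\mathcal E$ with $\mathcal O(k)_\varepsilon\oplus\mathcal O(-k)_{-\varepsilon}$, the summands being twisted by line bundles of classes $-x_1,-x_2$. Then*
$$\int_{\mathcal S}c(T\mathcal S)\,G=\sum_{k=-q}^q\operatorname*{Res}_{x_1=x_2=0}\Big(\frac{x_2-x_1-1}{x_2-x_1+1}\Big)^k\frac{G_{k,+}}{\kappa(x_1)^{q+1-k}\kappa(x_2)^{q+1+k}} .$$

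*Proof.* Let $\mathbb C^*$ scale the second summand of $\mathcal F=\mathcal O(q)_+\oplus\mathcal O(q)_-$ with weight $-\lambda$. The fixed components of $\mathcal S$ are $\mathbb P(V_{q-k}^\varepsilon)\times\mathbb P(V_{q+k}^\varepsilon)$ with $|k|\le q$. Also
$$T\mathcal S=R\!\operatorname{Hom}(\mathcal E,\mathcal F)^\sigma-R\!\operatorname{Hom}(\mathcal E,\mathcal E)^\sigma .$$
By localization, the equivariant integral is the sum over $(k,\varepsilon)$ of the residues at $(x_1,x_2)=(0,\lambda)$ of
$$\Big(\frac{\kappa(x_2-x_1)}{\kappa(x_1-x_2)}\Big)^k\frac{G_{k,\varepsilon}}{\kappa(x_1)^{\delta^\varepsilon_{q-k}}\,\kappa(x_1-\lambda)^{\delta^{-\varepsilon}_{q-k}}\,\kappa(x_2)^{\delta^{-\varepsilon}_{q+k}}\,\kappa(x_2-\lambda)^{\delta^\varepsilon_{q+k}}}.$$
The ratio in front equals the one in the statement. The symmetry $(k,\varepsilon,x_1,x_2)\mapsto(-k,-\varepsilon,x_2,x_1)$ shows that the residues at $(\lambda,0)$ have the same sum.

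We claim that the residues at $(0,0)$ add up to zero. Put
$$i=\delta^\varepsilon_{q-k}-1,\qquad \varepsilon'=(-1)^{q-k}\varepsilon,\qquad d=x_1-x_2.$$
The pairs $(k,\varepsilon)$ correspond bijectively to the triples $(i,\varepsilon,\varepsilon')$, and $k$ is an affine function of the triple. The residue is $(-1)^q\varepsilon\varepsilon'$ times the coefficient of $x_1^ix_2^{q-i}$ in a fixed power series in $x_1+x_2$, $d$, $id$, $\varepsilon d$ and $\varepsilon'd$.

Summing over the signs leaves only terms $i^ld^{l+2}g(x_1,x_2)$ of total degree $q$ in $x_1,x_2$. Summing their coefficients over $i$ gives $(x_1\partial_{x_1})^l(d^{l+2}g)$ at $(1,1)$, which is zero. The same argument applies at $(\lambda,\lambda)$.

So the integral is half the sum of all the residues. Let $\lambda\to0$, and use the symmetry again to keep only $\varepsilon=+$. ∎

*Proof of Theorem 2.1.* Combine Proposition 3.3 with Lemmas 4.1–4.3. Under the substitution of Lemma 4.3, the bundle $\mathcal V_n$ has the root $x_1$ with multiplicity $\delta^+_{n-k}$ and the root $x_2$ with multiplicity $\delta^-_{n+k}$. Its evaluation quotients have classes $x_1$ and $x_\iota$, and $W(\tilde\eta)$ becomes $W_k$. Thus $(-1)^{p+q}\chi(\mathcal N_y)=\nu_{p,q}(n)$. Propositions 2.4 and 3.2 now give the recursion.

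For $q=0$, the substitution $t=-\kappa(\eta)$ turns (1) into
$$\mu_{p,0}(n)=[t^p]\,\frac{1+t}{1-2t-t^2},\tag{12}$$
which does not depend on $n$.

For $q\ge1$, let $I\subset H^*(\mathcal S)$ be the ideal generated by $x_1+x_2$ and $x_1x_2$. For any $z_0$, these classes are supported on $\{f(z_0)=0\}$, because $\mathcal E|_{z_0}$ is trivial elsewhere. No nonzero $f\in V_{2q}^+$ vanishes at $q+1$ general points. So $I^{q+1}=0$.

For fixed parity, the integrand in Lemma 4.2 depends on $n$ only through the sequence $\Lambda\tau^{-N/2}$. From $N=1$ on, this sequence satisfies a linear recurrence whose characteristic polynomial is $S(S-1)$ modulo $I$, where $S$ is the shift in $N$. Hence $S^{q+1}(S-1)^{q+1}$ annihilates it. It is therefore a polynomial of degree at most $q$ for $N\ge q+2$, which covers our range.

The assertion for $\mu_{p,q}$ follows from the recursion by induction. ∎

## 5 Model ARMA$(p,1)$

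Put
$$\bar t=1-t,\qquad \Delta=1+2t-t^2,\qquad L=\frac{\bar t^2}{t},\qquad R=\frac{1-t^2}{1+t-t^2},$$
$$C=2-\frac{L^2}2-\bar t^2-\frac{\bar tL}2+L+\frac{2\bar t^2}{\Delta}+(L-4-\bar t)R-R^2 .$$

### 5.1 Implicit Maximum Likelihood Degree

**Corollary 5.1.** *Let $n>\max(2p,p+2)$. Then $\mu_{p,1}(n)=\nu_{p,1}(n)-(n-p-1)\mu_{p-1,0}$, where $\mu_{-1,0}=0$, the other $\mu_{p-1,0}$ are given by (12), and*
$$\nu_{p,1}(n)=(-1)^p\,[t^{p-1}]\ \frac{\bar t}{\Delta}\Big((n+1)L(1+R)+p\big(\tfrac12L^2-\bar t^2-LR\big)-C\Big).$$

*Proof.* Put
$$H=x_1+x_2,\qquad D_1=\tfrac12(x_1-x_2),\qquad D_2=(-1)^{n-k}D_1,\qquad D_0=kD_1.$$
These represent classes on the surface $\mathcal S$. By Lemma 4.3, $o=x_1x_2$ has degree one and
$$HD_0=o,\qquad D_0^2=-\tfrac12o,\qquad D_1^2=D_2^2=-o .$$
All other products of these classes vanish.

Change the residue variable to $t=\kappa(\eta+H/2)$. The constant terms of the factors and the Jacobian multiply to $t^{-p}\,\bar t/\Delta$. After division by their constant terms, the factors are as follows.

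| Factor | Normalized expansion |
|---|---|
| $c(T\mathcal S)$ | $1+2H+2D_0+6o$ |
| $1/\kappa(\mathcal V_n;\eta)$ | $\big(1-\frac{(n+1)\bar t^3(1+t)}{2t^2}o\big)\exp\big(L(D_0-\frac12D_1-\frac12D_2)\big)$ |
| $(1-\alpha_1)(1-\alpha_\iota)$ | $(1+\bar tD_1)^{-1}(1+\bar tD_2)^{-1}$ |
| $\Lambda$ | $1+\frac12(NL+\bar t)H-(N\bar t^2+L)o$ |
| $(1-\tau)^{-1}(1+H+2\tilde\eta)^{-1}$ | $1+(\bar t^2+2\bar t^2/\Delta)o$ |
| $W(\tilde\eta)$ | $1-2(1+R)D_0-(2+2R+R^2)o$ |

With $N=n+1-p$, the coefficient of $o$ in their product is minus the bracket in the statement. ∎

### 5.2 Non-invertible Solutions

As in [AR26], we call a solution *non-invertible* if $\theta_0=\pm\theta_1$. Define
$$\upsilon_p=(-1)^p[t^p]\ \frac{\bar t\,(1-tR)}{\Delta},\qquad\text{so that}\quad \upsilon_0,\upsilon_1,\upsilon_2,\upsilon_3=1,4,11,28.$$

**Theorem 5.2.** *For $n>\max(2p,p+2)$, the parametric ML degree of ARMA$(p,1)$ is*
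$$4\nu_{p,1}(n)+4\upsilon_p .$$
*Exactly $4\upsilon_p$ of the solutions are non-invertible.*

*Proof.* By Lemma 2.3, the parameter space maps onto the cone over $\mathcal N\cap X^\circ$ by $f=\theta\theta^*$. Off $\theta_0=\pm\theta_1$, this map is étale of degree $4$.

By the proof of Proposition 2.4, all $\nu_{p,1}(n)$ critical points lie in $X^\circ$ and have $f(\pm1)\ne0$. For those with cancellation, note that $f$ is proportional to $gg^*$, where $g$ divides a general form $B$. This gives $4\nu_{p,1}(n)$ solutions.

Where $\theta_0=-\theta_1$, the differential of $\theta\mapsto f$ has image $\mathbb Cf$. So the solutions there map two-to-one to the critical points of the submodel $f(1)=0$.

We have $f(1)=2A_+(1)A_-(1)$ and $\Phi(1)=r_+(1)A_-(1)$. On $X^\circ$ the submodel is therefore cut out by $A_+(1)=0$. Let $\mathcal D\subset\mathcal S$ be the corresponding divisor, on which $a$ kills the invariant line of $\mathcal E|_{z=1}$. Its class is represented by $x_1$.

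This condition is local at $z=1$. By Lemma 2.2, $\mathcal D$ is smooth, and the condition is preserved by the flows and by deformations at $z=0$. It also leaves $\Phi$ free to deform, since $u(1)$ kills the anti-invariant line. Hence $X^\circ$ is dense in $\mathcal N|_{\mathcal D}$, and Sections 3 and 4 apply over $\mathcal D$. The integrand acquires the factor
$$\kappa(x_1)=\tfrac12H+D_1+o.$$
The coefficient of $o$ becomes $1+L+\bar t-R=(1-tR)/t$. So the signed Euler characteristic is $\upsilon_p$.

It remains to check that the critical points are nondegenerate and lie in $X^\circ$. A fibre of $\mathcal N\to U_n$ is a reduced point or a line $A_\pm=c_\pm g$ with $c_+c_-\ne0$. The equation $A_+(1)=0$ cuts such a line in one reduced point. So $\mathcal N|_{\mathcal D}$ embeds in $U_n$.

The argument for $j=0$ in Proposition 2.4 now applies to its conormal bundle. For the specialization use $\phi=1$ and $\theta=1-z$, where $d\gamma_{n-1}$ is conormal because $n>p+2$.

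We obtain $2\upsilon_p$ solutions with $\theta_0=-\theta_1$. The substitution $z\mapsto-z$ gives as many with $\theta_0=\theta_1$. ∎

For $p=0,1,2,3$, Corollary 5.1 gives
$$\nu_{p,1}(n)=2n-3,\quad 11n-30,\quad 34n-132,\quad 89n-444,$$
and Table 1 follows. Its first column recovers [AR26, Theorem 2.1] for $n\ge3$.

**Remark 5.3.** Formula (12) gives $3,7,17,41,99,239$ for $p=1,\dots,6$. This agrees with the numerical table for AR$(p)$ in [AR26], except that $190$ is printed there for $p=5$.

## References

[AC75] N. A'Campo. La fonction zêta d'une monodromie. *Comment. Math. Helv.* 50, 1975.

[Alu99] P. Aluffi. Differential forms with logarithmic poles and Chern–Schwartz–MacPherson classes of singular varieties. *C. R. Acad. Sci. Paris* 329, 1999.

[AP22] C. Améndola and V. S. Pham. Autocovariance varieties of moving average random fields. *J. Symbolic Comput.* 109, 2022.

[AR26] C. Améndola and G. Riffo. Likelihood geometry of moving average and autoregressive processes. arXiv:2607.04046.

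[AT86] T. W. Anderson and A. Takemura. Why do noninvertible estimated moving averages occur? *J. Time Ser. Anal.* 7, 1986.

[BD09] P. J. Brockwell and R. A. Davis. *Time Series: Theory and Methods*. Springer, 2009.

[CHKS06] F. Catanese, S. Hoşten, A. Khetan and B. Sturmfels. The maximum likelihood degree. *Amer. J. Math.* 128, 2006.

[CMR20] J. I. Coons, O. Marigliano and M. Ruddy. Maximum likelihood degree of the two-dimensional linear Gaussian covariance model. *Algebr. Stat.* 11, 2020.

[DGS22] S. Di Rocco, L. Gustafsson and L. Schaffler. Gaussian likelihood geometry of projective varieties. arXiv:2208.12560.

[DH93] A. Douady and J. H. Hubbard. A proof of Thurston's topological characterization of rational functions. *Acta Math.* 171, 1993.

[GLM98] S. M. Gusein-Zade, I. Luengo and A. Melle-Hernández. Zeta functions of germs of meromorphic functions, and the Newton diagram. *Funct. Anal. Appl.* 32, 1998.

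[HKP22] M. E. Hochstenbach, T. Košir and B. Plestenjak. Numerical methods for rectangular multiparameter eigenvalue problems, with applications to finding optimal ARMA and LTI models. arXiv:2212.01867.

[HR84] G. Heinig and K. Rost. *Algebraic Methods for Toeplitz-like Matrices and Operators*. Akademie-Verlag, 1984.

[Huh13] J. Huh. The maximum likelihood degree of a very affine variety. *Compos. Math.* 149, 2013.

[IK99] A. Iarrobino and V. Kanev. *Power Sums, Gorenstein Algebras, and Determinantal Loci*. Springer, 1999.

[LKD26] S. Lagauw, L. Kayser and B. De Moor. Porteous meets Walsh: counting critical points for $\mathcal H_2$-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems. arXiv:2611.00258.

[Mac74] R. MacPherson. Chern classes for singular algebraic varieties. *Ann. of Math.* 100, 1974.

[Man21] L. Manivel. Proof of a conjecture of Sturmfels, Timme and Zwiernik. arXiv:2108.11085.

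[Ohm08] T. Ohmoto. Generating functions of orbifold Chern classes I: symmetric products. *Math. Proc. Cambridge Philos. Soc.* 144, 2008.

[Sch15] J. Schürmann. Chern classes and transversality for singular spaces. arXiv:1510.01986.

[STZ20] B. Sturmfels, S. Timme and P. Zwiernik. Estimating linear covariance models with numerical nonlinear algebra. *Algebr. Stat.* 11, 2020.

[VD19] C. Vermeersch and B. De Moor. Globally optimal least-squares ARMA model identification is an eigenvalue problem. *IEEE Control Syst. Lett.* 3, 2019.
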